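# Resilient Distributed Parameter Estimation under Cooperative Excitation via Parallel Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the estimation of a $d$-dimensional parameter from linear regressions with time-varying regressors. The $m$ sensors communicate over a fixed digraph, and each normal sensor may receive arbitrary messages on up to $f$ incoming links. We propose an estimator that combines information matrices through parallel sums and needs no sensor to be sufficiently excited by itself. With exact measurements, it converges exponentially if, for every direction, the graph is strongly $r$-robust with respect to the sensors that are excited in that direction at some time. For $r=(d+1)f+1$, the arithmetic cost per step is polynomial in $d$ and $m$. For $r=2f+1$, a regressor extension gives a cost polynomial in $m$ for each fixed $d$. The latter condition is necessary for every deterministic algorithm when links as well as sensors can be attacked. If the regressors are bounded and the conditions hold uniformly over time windows, the estimator also tracks a bounded drifting parameter. Given a known bound $\sigma$ on noise and drift, its asymptotic error is $O(\sigma)$ in the first case and $O(\sigma^{1/m})$ in the second.

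## I. Introduction

In distributed parameter estimation, sensors with partial observations exchange messages to identify a common parameter. Without faults, it is enough that a suitably connected network is excited as a whole [3], [4]. This benefit of cooperation is hard to retain under attack, since a sensor cannot use its own data to check a report about a direction that it does not measure.

Yan, Li, and Ishii [1] combined dynamic regressor extension and mixing (DREM) [2] with entrywise trimming. Their theorem gives exponential convergence under $f$-local attacks if the graph is strongly $(3f+1)$-robust with respect to (w.r.t.) a set of sensors whose DREM determinants are persistently exciting. Each sensor in this set could therefore identify the whole parameter alone.

Other trimming methods also need structure in the measurements. The observers in [5], [6] rely on sensors that detect entire modes, and the conditions in [7] are tied to the coordinate axes. General constant equations are treated in [9] through multi-dimensional resilient consensus. As in [8], the update then intersects a number of convex hulls that is exponential in $f$. Alternatively, sensors can exchange whole solution sets and delete any point rejected by more than $f$ neighbors [10]. This rule comes with no bound on the size of the messages. Indeed, even centralized reconstruction under attack is NP-hard in general [11].

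In this paper, we replace trimming by a matrix recursion that involves no search over subsets of neighbors. We assume, for each direction, strong $r$-robustness w.r.t. the sensors excited in that direction. The results are as follows.

1. With exact data, convergence is exponential without persistent excitation (Theorem 1). For $r=(d+1)f+1$, each link costs $O(d^2)$ transmitted numbers and $O(d^3)$ operations per step. For $r=2f+1$, the matrices have order $\binom{m+d}{d}$. Order $d+1$ also suffices for $r=2f+1$ if the sensors share a suitable basis, which they need not know. This last case contains the hypotheses of [1].
2. With bounded regressors and the same conditions on every time window, the estimator tracks a bounded drifting parameter, given a bound on noise and drift (Theorem 2).
3. When links can be attacked, the conditions with $r=2f+1$ are necessary for all deterministic algorithms, both for estimation and for tracking (Theorem 3).

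Several ingredients have precedents. The parallel sum is due to Anderson and Duffin [12]. Information matrices are exchanged in fault-free filtering [13], and clipping relative to one's own state is used in [14]. The fixed-point equation in our analysis resembles that of Tyler's estimator. Likewise, the ratio of $df+1$ normal to $f$ faulty neighbors matches the threshold for centralized subspace recovery [15], [16]. Our extension is a Macaulay matrix, and products of regression equations appear in hybrid system identification [17]. The contribution here is the resilient recursion and its analysis over a network.

Sections II and III give the preliminaries and the problem. Section IV contains the algorithm and the proofs, Section V an example, and Section VI the conclusion.

## II. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph without self-loops, with $\mathcal V=\{1,\dots,m\}$. The in-neighbors of $i$ form the set $\mathcal N_i^+$, and $n_i=|\mathcal N_i^+|$. A prime denotes transposition, and $\|\cdot\|$ is the Euclidean or spectral norm.

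**Definition 1 (Strong robustness [5]).** Let $r\ge1$. The graph is *strongly $r$-robust w.r.t.* $\mathcal S\subseteq\mathcal V$ if every nonempty $\mathcal U\subseteq\mathcal V\setminus\mathcal S$ contains a sensor $i$ with $|\mathcal N_i^+\setminus\mathcal U|\ge r$.

This property is preserved when $\mathcal S$ is enlarged. It holds for $\mathcal S=\mathcal V$ and fails for $\mathcal S=\varnothing$.

**Definition 2 (Parallel sum [12]).** For positive semidefinite $X,Y$, let $X:Y=X(X+Y)^\dagger Y$.

It is known [12] that $X:Y$ is symmetric and satisfies

$$w'(X:Y)w=\min_{u+v=w}\,(u'Xu+v'Yv). \tag{1}$$

**Lemma 1.** *The following statements hold:*

1. *$X:Y$ is nondecreasing in each argument, and $0\preceq X:Y\preceq X$ and $X:Y\preceq Y$.*
2. *$(LXL'):(LYL')\succeq L(X:Y)L'$ for every matrix $L$ of compatible size.*
3. *If $X\succ0$, then $X:(hh')=hh'/(1+h'X^{-1}h)$.*

*Proof.* The first statement follows from (1). So does the second, since $u+v=w$ implies $L'u+L'v=L'w$. The third follows from $(X+hh')^{-1}h=X^{-1}h/(1+h'X^{-1}h)$. ∎

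We also use two forms of the Cauchy–Schwarz inequality. If $X\succeq0$ and $v'Xv>0$, then $Xvv'X/(v'Xv)\preceq X$. If $X\succ0$ and $h\ne0$, then $1/(h'X^{-1}h)$ is the largest $s$ with $X\succeq shh'$.

## III. Problem Formulation

At each time $k\ge0$, sensor $i$ observes $\phi_i(k)\in\mathbb R^d$ and

$$y_i(k)=\theta'\phi_i(k). \tag{2}$$

We also study the perturbed model

$$\begin{gathered}y_i(k)=\theta(k)'\phi_i(k)+\varepsilon_i(k),\\ \|\theta(k)\|\le R,\quad \|\theta(k+1)-\theta(k)\|\le\sigma,\quad|\varepsilon_i(k)|\le\sigma,\end{gathered} \tag{3}$$

where $R>0$ is fixed and the sensors know $\sigma$. The regressors are given sequences, and communication is synchronous.

### A. Attack model

Let $\mathcal F$ be the set of faulty sensors. The nonempty set $\mathcal R=\mathcal V\setminus\mathcal F$ consists of the normal sensors, which follow the algorithm.

**Assumption 1 (Attack model).** Each $i\in\mathcal R$ has an unknown set $\mathcal F_i$ with $\mathcal F\cap\mathcal N_i^+\subseteq\mathcal F_i\subseteq\mathcal N_i^+$ and $|\mathcal F_i|\le f$. Messages from $\mathcal F_i$ to $i$ are arbitrary. Messages from $\mathcal R_i=\mathcal N_i^+\setminus\mathcal F_i$ arrive intact.

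The $f$-local model of [1] is the case $\mathcal F_i=\mathcal F\cap\mathcal N_i^+$. Assumption 1 also allows attacks on links between normal sensors.

### B. Resilient parameter estimation and tracking

**Definition 3.** An algorithm achieves *resilient estimation* for (2) if its estimates satisfy $\hat\theta_i(k)\to\theta$ for every $\theta$, every attack, and every $i\in\mathcal R$.

A family of algorithms indexed by $\sigma>0$ achieves *resilient tracking* if

$$\|\hat\theta_i(k)-\theta(k)\|\le\zeta_1(k)+\zeta_2(\sigma)$$

for all data satisfying (3), all attacks, all $i\in\mathcal R$, and all $k$. Here $\zeta_1,\zeta_2$ are fixed functions with $\zeta_1(k)\to0$ as $k\to\infty$ and $\zeta_2(\sigma)\to0$ as $\sigma\to0$.

## IV. Main Results

### A. Polynomial regressor extension

Fix a degree $q\ge1$. Let $\psi(x)\in\mathbb R^D$, with $D=\binom{d+q}{d}$, list the monomials $x^\beta$ of degree $|\beta|\le q$ in $x\in\mathbb R^d$. For a polynomial $p$ of degree at most $q$, write $[p]$ for its coefficient vector, so that $p(x)=[p]'\psi(x)$.

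Sensor $i$ forms the matrix $Z_i(k)$ with columns

$$\big[x^\beta(\phi_i(k)'x-y_i(k))\big],\qquad|\beta|\le q-1,$$

and sets $W_i(k)=Z_i(k)Z_i(k)'$. For $q=1$, the only column consists of $\phi_i(k)$ and $-y_i(k)$.

The following objects appear only in the analysis. We identify homogeneous polynomials of degree $q$ in $u\in\mathbb R^d$ with their coefficient vectors in $\mathbb R^N$, where $N=\binom{d+q-1}{q}\le d^q$. For $|\beta|=q-1$, let $M_\beta\in\mathbb R^{N\times d}$ map $h$ to $u^\beta(h'u)$. For a $d\times d$ matrix $\Gamma\succeq0$, put

$$\Gamma^{[q]}=\sum_{|\beta|=q-1}M_\beta\Gamma M_\beta'.$$

Then $\Gamma^{[1]}=\Gamma$. Each entry of a vector $w$ occurs in at most $d$ of the vectors $M_\beta'w$, so $\|\Gamma^{[q]}\|\le d\|\Gamma\|$. Finally, for $\vartheta\in\mathbb R^d$, let $L_\vartheta\in\mathbb R^{D\times N}$ have the columns $[(x-\vartheta)^\beta]$, $|\beta|=q$.

**Lemma 2.** *Let $\|\vartheta\|\le R$, $B=(d(1+R)^2)^q$, and $\xi=y_i(k)-\vartheta'\phi_i(k)$. Then $\|\psi(\vartheta)\|^2\le B$, $\|L_\vartheta\|^2\le B$, and*

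$$\psi(\vartheta)'W_i(k)\psi(\vartheta)\le B\xi^2, \tag{4}$$

$$L_\vartheta\big(\phi_i(k)\phi_i(k)'\big)^{[q]}L_\vartheta'\preceq2B\big(W_i(k)+\xi^2I\big). \tag{5}$$

*Proof.* We omit $i$ and $k$. We have $\|\psi(\vartheta)\|^2\le(1+R^2)^q\le B$. The entries of $Z'\psi(\vartheta)$ are $-\xi\vartheta^\beta$, which gives (4). The absolute values of the coefficients of $(x-\vartheta)^\beta$ sum to at most $(1+R)^{|\beta|}$. Hence the squared Frobenius norm of $L_\vartheta$ is at most $B$.

For $|\beta|=q-1$, let $t_\beta$ be the coefficient vector of $(x-\vartheta)^\beta$ in the monomials of degree at most $q-1$. Since $\phi'(x-\vartheta)=\phi'x-y+\xi$,

$$L_\vartheta M_\beta\phi=Zt_\beta+\xi\,[(x-\vartheta)^\beta].$$

Thus $(w'L_\vartheta M_\beta\phi)^2\le2\|t_\beta\|^2(w'Ww+\xi^2\|w\|^2)$ for every $w$. Summing over $\beta$ and using $\sum_\beta\|t_\beta\|^2\le B$ gives (5). ∎

### B. Description of the resilient algorithm

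The gains are

$$\eta=\frac1{6d},\qquad\alpha=\frac1{f+1+2\eta},\qquad c_i=\frac{\eta}{\max\{n_i,1\}}.$$

Let $\chi(s)=(1,s,\dots,s^q)'$, and let $J_\ell$ be the selection matrix with $J_\ell\psi(x)=\chi(x_\ell)$. The $\ell$-th entry of a parameter or an estimate is indicated by a superscript $\ell$.

---

**Algorithm 1.** The parameters are $q\ge1$, $\gamma\in(0,1]$, and $\sigma\ge0$. Each normal sensor $i$ starts from the $D\times D$ matrices $Q_i(0)=I$ and $G_i(-1)=0$. At time $k\ge0$, it performs the following steps.

1. Send $Q_i(k)$ to the out-neighbors, and receive $Q_{ij}(k)$ from each $j\in\mathcal N_i^+$. Replace a message by $0$ if it is missing or is not a symmetric positive semidefinite $D\times D$ matrix.

2. *(Resilient combination)* Compute
$$\bar Q_i(k)=\alpha\Big(Q_i(k)+\sum_{j\in\mathcal N_i^+}Q_i(k):\big(c_iQ_{ij}(k)\big)\Big). \tag{6}$$

3. *(Adaptation)* Set $G_i(k)=\gamma G_i(k-1)+W_i(k)$ and
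$$Q_i(k+1)=\bar Q_i(k)+G_i(k)+\sigma^2I. \tag{7}$$

4. *(Mixing)* For $\ell=1,\dots,d$, output as $\hat\theta_i^\ell(k)$ a minimizer over $s\in\mathbb R$ of
$$\pi(s)=\chi(s)'\big(J_\ell Q_i(k)^{-1}J_\ell'\big)^{-1}\chi(s). \tag{8}$$

---

Since $Q_i(k)\succeq\alpha^kI$, the inverses exist, and $\pi$ is a coercive polynomial of degree $2q$. A message has $O(D^2)$ real entries. A step takes $O((n_i+1)D^3)$ real arithmetic operations, together with the $d$ univariate minimizations in (8). These are quadratic when $q=1$. For larger $q$, it suffices to find a value within a factor of two of the minimum. The estimates are not fed back, so this only doubles the constants in Theorems 1 and 2.

The idea behind (6) is that no neighbor can contribute more than the sensor's own matrix. Since $\alpha(1+f)<1$, information supported only by the $f$ corrupted links decays. Since $\alpha(2+f)>1$, information supported by $f+1$ links can grow.

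### C. Assumptions

For a window length $T\ge1$, define the local Gramians

$$\Gamma_i(k)=\sum_{t=k}^{k+T-1}\phi_i(t)\phi_i(t)'.$$

As in [1], the conditions concern the nominal network, so the excited sensors may themselves be faulty.

**Definition 4.** Let $\Delta>0$ and $\kappa\ge1$. Consider matrices $0\preceq\Gamma_i\preceq\kappa\Delta I$, $i\in\mathcal V$, and put

$$\mathcal S(v)=\{i:v'\Gamma_iv\ge\Delta\}.$$

The family $(\Gamma_i)$ is *admissible* if one of the following holds:

- **(C1)** $q=1$, and $\mathcal G$ is strongly $((d+1)f+1)$-robust w.r.t. $\mathcal S(v)$ for every unit vector $v$.
- **(C2)** $q\ge m$, and $\mathcal G$ is strongly $(2f+1)$-robust w.r.t. $\mathcal S(v)$ for every unit vector $v$.
- **(C3)** $q=1$, and there are $h_1,\dots,h_d$ with $\sum_\ell h_\ell h_\ell'\succeq\Delta I$ such that $\mathcal G$ is strongly $(2f+1)$-robust w.r.t. $\{i:\Gamma_i\succeq h_\ell h_\ell'\}$ for every $\ell$.

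**Assumption 2 (Excitation on one interval).** For some $T,\Delta,\kappa$, the family $(\Gamma_i(0))$ is admissible.

**Assumption 3 (Uniform excitation).** For some $T,\Delta,\kappa$, the family $(\Gamma_i(k))$ is admissible for every $k$.

The algorithm does not use $T$, $\Delta$, $\kappa$, or the vectors $h_\ell$. Under Assumption 3, the directions in which a sensor is excited may change from one window to the next.

**Remark 1.** Suppose that, for every $v\ne0$, the graph is strongly $r$-robust w.r.t.

$$\mathcal S_\infty(v)=\{i:\phi_i(k)'v\ne0\text{ for some }k\}.$$

Choose $T$ so that each sensor's first $T$ regressors span all of its regressors. Consider $\max_{\mathcal A}\min_{i\in\mathcal A}v'\Gamma_i(0)v$, where $\mathcal A$ ranges over the sets w.r.t. which $\mathcal G$ is strongly $r$-robust. This function of $v$ is continuous and positive on the unit sphere, so it has a lower bound $\Delta>0$. Hence Assumption 2 holds if $r=(d+1)f+1$ and $q=1$, or if $r=2f+1$ and $q\ge m$.

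**Remark 2.** The hypotheses of [1] imply Assumption 2 with $q=1$. Each persistently excited sensor there has $d$ linearly independent regressors, so $\Gamma_i(0)\succ0$ for large $T$. Thus (C3) holds with small multiples of the coordinate vectors, and $2f+1$ can replace $3f+1$. In this special case, the threshold $2f+1$ is familiar from resilient broadcasting [18]. In general, Definition 4 allows every $\Gamma_i$ to have rank at most one.

### D. Convergence analysis

Assumption 1 is in force throughout. Define

$$\rho=\alpha(f+1+\eta)=1-\frac1{6d(f+1)+2},$$

$$\nu=f+3\eta,\qquad g=\alpha(1+\nu)>1,\qquad\omega=\frac1{6dm(2df+1)}.$$

We shall bound $Q_i(k)$ from above along $\psi(\theta)$ and from below by a multiple of $L_\theta L_\theta'$. The next lemma shows that these two bounds control the error.

**Lemma 3.** *If $Q_i(k)\succeq\lambda L_\vartheta L_\vartheta'$ with $\lambda>0$, then*

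$$\lambda\|\hat\theta_i(k)-\vartheta\|_\infty^{2q}\le\psi(\vartheta)'Q_i(k)\psi(\vartheta).$$

*Proof.* Fix $\ell$. The polynomial (8) satisfies

$$\pi(s)=\min\{w'Q_i(k)w:J_\ell w=\chi(s)\}.$$

One column of $L_\vartheta$ is $[(x_\ell-\vartheta^\ell)^q]$, and its inner product with any feasible $w$ is $(s-\vartheta^\ell)^q$. Hence $\pi(s)\ge\lambda(s-\vartheta^\ell)^{2q}$. On the other hand, $w=\psi(\vartheta)$ is feasible for $s=\vartheta^\ell$, so $\min\pi\le\psi(\vartheta)'Q_i(k)\psi(\vartheta)$. ∎

The upper bound needs no condition on the graph or the excitation.

**Lemma 4.** *Fix $w\in\mathbb R^D$, and let $\mu(k)=\max_{i\in\mathcal R}w'Q_i(k)w$. Then*

$$\mu(k+1)\le\rho\mu(k)+\max_{i\in\mathcal R}w'G_i(k)w+\sigma^2\|w\|^2.$$

*Proof.* In (6), bound each term with $j\in\mathcal F_i$ by $Q_i(k)$, and each term with $j\in\mathcal R_i$ by $c_iQ_j(k)$. This gives $w'\bar Q_i(k)w\le\alpha(1+f+c_in_i)\mu(k)\le\rho\mu(k)$. Now apply (7). ∎

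For the lower bound, we use the percolation interpretation of strong robustness [5] in a quantitative form.

**Lemma 5.** *Let $\mathcal G$ be strongly $(r+f)$-robust w.r.t. $\mathcal S$, and let $s>0$. Suppose that numbers $s_i$, $i\in\mathcal R$, satisfy:*

1. *$s_i\ge s$ for $i\in\mathcal S\cap\mathcal R$;*
2. *for every $t>0$, if at least $r$ sensors $j\in\mathcal R_i$ have $s_j\ge t$, then $s_i\ge\omega t$.*

*Then $s_i\ge\omega^ms$ for all $i\in\mathcal R$.*

*Proof.* The sets $\mathcal U_n=\{i\in\mathcal R:s_i<\omega^ns\}$, $n\ge0$, are nested and disjoint from $\mathcal S$. If $\mathcal U_n\ne\varnothing$, some $i\in\mathcal U_n$ has $r+f$ in-neighbors outside it. At least $r$ of them lie in $\mathcal R_i$, so $i\notin\mathcal U_{n+1}$. Hence $\mathcal U_m=\varnothing$. ∎

The main step is to construct positive definite matrices that the uncorrupted links sustain on their own.

**Lemma 6.** *Let $(\Gamma_i)$ be admissible, and put*

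$$a=\frac{\omega^m\Delta}{\nu(d^2\kappa)^q},\qquad b=3d^2\kappa\Delta.$$

*There are $N\times N$ matrices $P_i$, $i\in\mathcal R$, such that $aI\preceq P_i\preceq bI$ and*

$$\nu P_i=\Gamma_i^{[q]}+\sum_{j\in\mathcal R_i}P_i:(c_iP_j). \tag{9}$$

*Proof.* **Step 1: Regularization.** For $\epsilon>0$, consider the monotone map on families of matrices given by

$$P_i\mapsto\nu^{-1}\Big(\Gamma_i^{[q]}+\epsilon I+\sum_{j\in\mathcal R_i}P_i:(c_iP_j)\Big).$$

Put $b_\epsilon=b+3d\epsilon$. Since $\|\Gamma_i^{[q]}\|+\epsilon\le2\eta b_\epsilon$, $c_in_i\le\eta$, and $3\eta\le\nu$, the map preserves the bounds $0\preceq P_i\preceq b_\epsilon I$. Its iterates from zero therefore increase to a limit with $P_i\succeq(\epsilon/\nu)I$. The parallel sum is continuous on positive definite pairs, so

$$\nu P_i=\Gamma_i^{[q]}+\epsilon I+\sum_{j\in\mathcal R_i}P_i:(c_iP_j). \tag{10}$$

We show that this solution satisfies $P_i\succeq aI$ for every $\epsilon$. A convergent subsequence as $\epsilon\to0$ then proves the lemma.

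We will twice use the following implication for $s_i,t>0$, which follows from $\nu=f+1/(2d)$:

$$\nu\ge\Big(f+\frac1d\Big)\frac{c_it}{s_i+c_it}\quad\Longrightarrow\quad s_i\ge\frac{c_it}{2df+1}\ge\omega t. \tag{11}$$

**Step 2: Case (C1).** Here $N=d$. Fix a unit vector $v$, and let $s_i=v'P_iv$. By (10), $s_i\ge\Delta/\nu$ on $\mathcal S(v)\cap\mathcal R$.

Suppose that $j\in\mathcal R_i$ has $s_j\ge t$, and put $h=P_jv/\sqrt{s_j}$. Then $hh'\preceq P_j$ and

$$t\le(v'h)^2\le s_i\,h'P_i^{-1}h.$$

By Lemma 1,

$$\operatorname{tr}\big(P_i^{-1}(P_i:(c_iP_j))\big)\ge\frac{c_ih'P_i^{-1}h}{1+c_ih'P_i^{-1}h}\ge\frac{c_it}{s_i+c_it}.$$

If there are $df+1$ such neighbors, multiplying (10) by $P_i^{-1}$ and taking traces gives

$$\nu d\ge(df+1)\frac{c_it}{s_i+c_it}.$$

Hence $s_i\ge\omega t$ by (11). Lemma 5 with $r=df+1$ yields $v'P_iv\ge\omega^m\Delta/\nu\ge a$ for all $i\in\mathcal R$.

**Step 3: Propagation of a shared equation.** Let $\mathcal G$ be strongly $(2f+1)$-robust w.r.t. $\mathcal A$. Suppose that $\Gamma_j^{[q]}\succeq\tau pp'$ for all $j\in\mathcal A$, where $p\ne0$ and $\tau>0$. We claim that

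$$P_i\succeq\frac{\omega^m\tau}{\nu}\,pp',\qquad i\in\mathcal R. \tag{12}$$

Let $s_i=1/(p'P_i^{-1}p)$, the largest number with $P_i\succeq s_ipp'$. By (10), $s_i\ge\tau/\nu$ on $\mathcal A\cap\mathcal R$. If $j\in\mathcal R_i$ has $s_j\ge t$, Lemma 1 gives

$$P_i:(c_iP_j)\succeq\frac{c_its_i}{s_i+c_it}\,pp'.$$

With $f+1$ such neighbors, (10) and the maximality of $s_i$ imply $\nu\ge(f+1)c_it/(s_i+c_it)$. Now (11) and Lemma 5 with $r=f+1$ prove (12).

**Step 4: Case (C3).** Apply (12) with $p=h_\ell$ and $\tau=1$, and average over $\ell$. This gives $P_i\succeq\omega^m\Delta(\nu d)^{-1}I\succeq aI$.

**Step 5: Case (C2).** The sensors may share no linear equation, so we construct a product of equations that enough of them share.

Fix a unit vector $w\in\mathbb R^N$. Start with $\mathcal A=\varnothing$ and a monomial $p$ of degree $q$ such that $|w'p|\ge N^{-1/2}\ge d^{-q/2}$. Regard $p$ as a product of $q$ coordinate factors. Repeat the following replacement as long as $\mathcal G$ is not strongly $(2f+1)$-robust w.r.t. $\mathcal A$.

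Exactly $|\mathcal A|$ factors have been replaced so far, and $|\mathcal A|<m\le q$. Hence we can write $p=u_\ell p_0$, where $u_\ell$ is an original factor. Define $v\in\mathbb R^d$ by

$$v'h=w'\big((h'u)p_0\big)\qquad\text{for all }h\in\mathbb R^d.$$

The $\ell$-th entry of $v$ is $w'p$, so $\|v\|\ge|w'p|>0$. By (C2), $\mathcal S(v/\|v\|)$ is not contained in $\mathcal A$. Choose $j\in\mathcal S(v/\|v\|)\setminus\mathcal A$, and set

$$h_j=\frac{\Gamma_jv}{\sqrt{\Delta\,v'\Gamma_jv}}.$$

Then $\Delta h_jh_j'\preceq\Gamma_j$, $\|h_j\|^2\le\kappa$, and $v'h_j\ge\|v\|$. Replace the factor $u_\ell$ by $h_j'u$, and add $j$ to $\mathcal A$. This does not decrease $|w'p|$.

The procedure stops after at most $m$ replacements. For each $j\in\mathcal A$, the final product has the form $p=(h_j'u)p_j$. Here $p_j$ is a product of $q-1$ linear forms, each with coefficient $\ell_1$-norm at most $\sqrt{d\kappa}$. Its coefficients $p_{j,\beta}$ therefore satisfy $\sum_\beta p_{j,\beta}^2\le(d\kappa)^{q-1}$. Since $p=\sum_\beta p_{j,\beta}M_\beta h_j$, the Cauchy–Schwarz inequality gives

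$$pp'\preceq(d\kappa)^{q-1}\sum_\beta M_\beta h_jh_j'M_\beta'\preceq\frac{(d\kappa)^{q-1}}{\Delta}\,\Gamma_j^{[q]}.$$

Thus (12) applies with $\tau=\Delta(d\kappa)^{1-q}$, and

$$w'P_iw\ge\frac{\omega^m\Delta}{\nu(d\kappa)^{q-1}d^q}\ge a.$$

As $w$ was arbitrary, $P_i\succeq aI$. ∎

These matrices give a lower bound that no attack can remove.

**Lemma 7.** *Let $(P_i)$ satisfy (9), and let $L\in\mathbb R^{D\times N}$ and $s>0$. Suppose that, for all $i\in\mathcal R$,*

$$Q_i(k)\succeq sLP_iL',\qquad G_i(k)+\sigma^2I\succeq sL\Gamma_i^{[q]}L'.$$

*Then $Q_i(k+1)\succeq gsLP_iL'$ for all $i\in\mathcal R$.*

*Proof.* The terms of (6) with $j\in\mathcal F_i$ are positive semidefinite and can be dropped. Apply Lemma 1 to the others, with $\sqrt sL$ in place of $L$. Since $\alpha\le1$,

$$Q_i(k+1)\succeq\alpha sL\Big(P_i+\sum_{j\in\mathcal R_i}P_i:(c_iP_j)+\Gamma_i^{[q]}\Big)L'=\alpha(1+\nu)sLP_iL'.\qquad∎$$

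We can now state the main convergence result.

**Theorem 1.** *Consider the model (2) under Assumptions 1 and 2. Let the normal sensors run Algorithm 1 with $\gamma=1$ and $\sigma=0$. Then, for every attack,*

$$\|\hat\theta_i(k)-\theta\|_\infty^{2q}\le C\Big(1-\frac1{6d(f+1)+2}\Big)^k,\qquad i\in\mathcal R,\ k\ge0,$$

*where $C=B^2(b\alpha^{-T}+2)/a$ and $B=(d(1+\|\theta\|)^2)^q$.*

*Proof.* Take $(P_i)$ from Lemma 6 for the family $(\Gamma_i(0))$. Put $L=L_\theta$ and $s=1/(B(b\alpha^{-T}+2))$. For $k\le T$,

$$sLP_iL'\preceq sbB\,I\preceq\alpha^TI\preceq Q_i(k).$$

For $k\ge T$, summing (5) with $\xi=0$ over the first window gives

$$sL\Gamma_i(0)^{[q]}L'\preceq2Bs\sum_{t=0}^{T-1}W_i(t)\preceq G_i(k).$$

By Lemma 7 and induction, $Q_i(k)\succeq sLP_iL'\succeq saLL'$ for all $k$.

By (4), $\psi(\theta)'G_i(k)\psi(\theta)=0$. Lemma 4 then gives $\psi(\theta)'Q_i(k)\psi(\theta)\le B\rho^k$. The result follows from Lemma 3 with $\lambda=sa$. ∎

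**Remark 3.** Every entry of the error is at most $\epsilon$ once

$$k\ge(6d(f+1)+2)\big(\log C+2q\log(1/\epsilon)\big).$$

This bound is polynomial in $d,f,m,q,T$ and in the logarithms of $\kappa$, $1+1/\Delta$, $1+\|\theta\|$, and $1/\epsilon$. Under (C1) or (C3), the total number of arithmetic operations is therefore polynomial in these quantities, and the exponential rate depends only on $d$ and $f$. Under (C2) with $q=m$, we have $D\le(m+1)^d$, so the cost is polynomial for each fixed $d$.

### E. Tracking under noise and drift

We next use the strict inequality $g>1$ to compensate for the motion of the parameter and of the excited directions.

**Theorem 2.** *Consider the model (3) under Assumptions 1 and 3. Let the normal sensors run Algorithm 1 with $\gamma\in(0,1)$ and with $\sigma$ as in (3). Then, for every attack,*

$$\|\hat\theta_i(k)-\theta(k)\|_\infty^{2q}\le\tilde C(\rho^k+\sigma^2),\qquad i\in\mathcal R,\ k\ge0,$$

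*where $\tilde C$ depends only on $d,f,m,q,T,\Delta,\kappa,\gamma$, and $R$.*

*Proof.* Assumption 3 gives $\|\phi_i(k)\|\le\bar\phi:=\sqrt{\kappa\Delta}$. Let $B$ be as in Lemma 2, and let $\Lambda\ge1$ be a Lipschitz constant of $\vartheta\mapsto L_\vartheta$ on the ball of radius $R$. Write $L_k=L_{\theta(k)}$. Choose an integer $K\ge1$ with $g^K\ge4b/a$, and set

$$H=2B\max\big\{\gamma^{-T-K},\ T(1+\bar\phi(T+K))^2\big\},$$

$$\lambda=\min\Big\{\frac{\alpha^{T+K}}B,\ \frac1{\Lambda^2K^2},\ \frac{4b}{Hg^K}\Big\}.$$

We first prove that

$$Q_i(k)\succeq\lambda L_kL_k',\qquad i\in\mathcal R,\ k\ge0. \tag{13}$$

For $k<T+K$, this follows from $Q_i(k)\succeq\alpha^kI$. It remains to pass from a time $k\ge T$ to the time $k+K$.

Put $L=L_{k+K}$ and $\Gamma_i=\Gamma_i(k-T)$, and take the corresponding $(P_i)$ from Lemma 6. Since $\|L-L_k\|\le\Lambda K\sigma$ and $Q_i(k)\succeq\sigma^2I$, (13) at time $k$ gives

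$$\frac\lambda4LL'\preceq\frac\lambda2L_kL_k'+\frac\lambda2\Lambda^2K^2\sigma^2I\preceq Q_i(k).$$

Hence $Q_i(k)\succeq sLP_iL'$ with $s=\lambda/(4b)$.

For $k-T\le\tau<k$, the residuals satisfy

$$|y_i(\tau)-\theta(k+K)'\phi_i(\tau)|\le\sigma(1+\bar\phi(T+K)).$$

For $k\le t<k+K$, we also have $G_i(t)\succeq\gamma^{T+K}\sum_{\tau=k-T}^{k-1}W_i(\tau)$. Summing (5) over the window therefore gives

$$L\Gamma_i^{[q]}L'\preceq H\big(G_i(t)+\sigma^2I\big).$$

Because $sg^K\le1/H$, Lemma 7 applies successively with the factors $s,sg,\dots,sg^{K-1}$. It yields $Q_i(k+K)\succeq sg^KaLL'\succeq\lambda LL'$, which proves (13).

For the upper bound, fix $k$ and let $w=\psi(\theta(k))$. For $t<k$, (4) gives

$$w'G_i(t)w\le B\sigma^2\sum_{n\ge0}\gamma^n\big(1+\bar\phi(k-t+n)\big)^2\le C_0\sigma^2(k-t)^2,$$

where $C_0=B\sum_{n\ge0}\gamma^n(1+\bar\phi(n+1))^2<\infty$. Iterating Lemma 4 with this fixed $w$, we obtain

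$$w'Q_i(k)w\le B\rho^k+\sigma^2\sum_{n\ge1}\rho^{n-1}(C_0n^2+B).$$

The series converges, so (13) and Lemma 3 complete the proof. ∎

**Remark 4.** The sets $\mathcal F_i$ may also change at every step, provided that $(d+1)f+1$ is replaced by $2df+1$ in (C1). Conditions (C2) and (C3) need no change. To see this, run the proof of Lemma 6 on all of $\mathcal V$, with $\mathcal R_i=\mathcal N_i^+$ and with $2f$ in place of $f$ in $\nu$, $\omega$, and (11). Lemma 5 then loses no neighbors, so Steps 2 and 3 have $2df+1$ and $2f+1$ neighbors available. In terms of the original $\nu$, we get

$$(\nu+f)P_i=\Gamma_i^{[q]}+\sum_{j\in\mathcal N_i^+}P_i:(c_iP_j).$$

Each summand is at most $P_i$. Deleting up to $f$ of them leaves (9) with $\preceq$ in place of equality, which suffices for Lemma 7. Lemma 4 is unaffected, so Theorems 1 and 2 hold with modified constants.

### F. Necessity of the conditions

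Finally, we compare Algorithm 1 with all deterministic causal algorithms. These may know the graph and all regressors, and may use unlimited memory and messages.

**Theorem 3.** *Suppose that every attack allowed by Assumption 1, including attacks on links, must be tolerated.*

1. *Resilient estimation for (2) is achievable if and only if $\mathcal G$ is strongly $(2f+1)$-robust w.r.t. $\mathcal S_\infty(v)$ for every $v\ne0$.*
2. *Let the regressors be bounded. Resilient tracking for (3) is achievable if and only if there are $T$ and $\Delta>0$ such that $\mathcal G$ is strongly $(2f+1)$-robust w.r.t. $\{i:v'\Gamma_i(k)v\ge\Delta\}$ for every $k$ and every unit vector $v$.*

*In each case, Algorithm 1 with $q=m$ succeeds whenever the task is achievable.*

*Proof.* Sufficiency follows from Remark 1 and Theorems 1 and 2. For necessity, we adapt the standard indistinguishability argument, as used in [5].

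Let $\mathcal U\ne\varnothing$ be a set whose members each have at most $2f$ in-neighbors outside it. For $i\in\mathcal U$, split those neighbors into sets $\mathcal F_i^1,\mathcal F_i^2$ of size at most $f$. Construct two executions, both with $\mathcal F=\varnothing$, simultaneously and round by round. In execution 1, the links from $\mathcal F_i^1$ to $i$ deliver what their senders transmit in execution 2. In execution 2, the links from $\mathcal F_i^2$ to $i$ deliver what their senders transmit in execution 1. Both attacks satisfy Assumption 1. By induction, as long as the measurements in $\mathcal U$ agree in the two executions, so do the received messages and the estimates in $\mathcal U$.

If the first condition fails, there are such a set $\mathcal U$ and a vector $v\ne0$ with $\phi_i(k)'v=0$ for all $i\in\mathcal U$ and all $k$. Take $\theta=0$ in execution 1 and $\theta=v$ in execution 2. The common estimates in $\mathcal U$ cannot converge to both values.

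Now suppose that tracking is achievable but the second condition fails. Choose $\sigma>0$ with $\zeta_2(\sigma)<R/4$. Choose an integer $T\ge R/\sigma$ such that $\zeta_1(k)<R/4$ for $k\ge T-1$, and put $\Delta=\sigma^2/R^2$. There are then a time $k_0$, a unit vector $v$, and a set $\mathcal U$ as above with $v'\Gamma_i(k_0)v<\Delta$ for all $i\in\mathcal U$.

In execution 1, let the parameter and the noise be zero. In execution 2, let $\theta(k)=0$ for $k<k_0$ and

$$\theta(k)=Rv\,\min\{(k-k_0+1)/T,\,1\},\qquad k\ge k_0.$$

For $i\in\mathcal U$ and $k_0\le k<k_0+T$, set $\varepsilon_i(k)=-\theta(k)'\phi_i(k)$, and let all other noise be zero. The drift is at most $R/T\le\sigma$, and the noise is at most $R\sqrt\Delta=\sigma$.

The measurements in $\mathcal U$ agree through time $k_0+T-1$, so the estimates in $\mathcal U$ agree at that time. The two parameters are then at distance $R$, whereas both errors must be less than $R/2$. This is a contradiction. ∎

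**Remark 5.** If only sensors can be faulty, as in [1], Theorems 1 and 2 still apply, but we do not claim necessity on every graph. The number $2f+1$ nevertheless cannot be lowered in that model. For $f\ge1$, consider $2f$ fully excited sensors that transmit to one further sensor with a zero regressor. The two attacks above can then be carried out by $f$ faulty sensors each.

## V. Numerical Example

We give a network for which the conditions can be checked by hand. Let $d=2$, $f=1$, $r\in\{3,4\}$, and $n=r(r+1)$. There are $n$ measuring sensors, divided into $r+1$ groups of size $r$. Each group transmits to its own relay. All relays transmit to $r$ collectors, and each collector transmits to every measuring sensor and relay. One faulty sensor in every group is an example of a $1$-local attack.

Relays and collectors have zero regressors. Measuring sensor $j\in\{1,\dots,n\}$ has

$$\phi_j(k)=\big[\cos(\pi j/n+\varphi(k))\quad\sin(\pi j/n+\varphi(k))\big]',$$

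where $\varphi(k)$ is an arbitrary sequence.

Take $T=1$, $\Delta=\sin^2(\pi/(2n))$, and $\kappa=1/\Delta$. The regressor lines are spaced by $\pi/n$, so at any time $\mathcal S(v)$ omits at most one measuring sensor. List first $\mathcal S(v)$, then $r$ relays whose groups lie in $\mathcal S(v)$, then the collectors, and then all remaining sensors. Every sensor outside $\mathcal S(v)$ has at least $r$ in-neighbors earlier in the list. The first member of any nonempty $\mathcal U\subseteq\mathcal V\setminus\mathcal S(v)$ thus has $r$ in-neighbors outside $\mathcal U$. Hence the graph is strongly $r$-robust w.r.t. $\mathcal S(v)$.

For $r=4$, we have $m=29$, and (C1) holds with $3\times3$ messages. For $r=3$, we have $m=19$, and (C2) holds with $q=19$ and $D=210$. In both cases $\rho=25/26$.

If $\varphi$ is constant, every DREM determinant in [1] is zero, so the algorithm there never uses a measurement. Theorem 1 still gives exponential convergence. If $\varphi(k)=\log(k+1)$, no sensor is persistently excited in any fixed direction, yet Theorem 2 guarantees tracking.

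## VI. Conclusion

We have extended the convergence theorem of [1], using a different estimator, to networks in which no sensor identifies the parameter alone. Direction-wise strong $((d+1)f+1)$-robustness suffices at polynomial cost. Direction-wise strong $(2f+1)$-robustness suffices at polynomial cost in fixed dimension, and it is necessary for deterministic algorithms when links can be attacked. With bounded regressors, the uniform versions of these conditions give tracking of a bounded parameter under a known bound on noise and drift.

The price is that sensors exchange matrices instead of vectors, and our bound on the noise gain can grow exponentially with the size of the network. Reducing this gain, and improving the tracking error from $O(\sigma^{1/q})$ to $O(\sigma)$ for $q>1$, are left for future work.
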